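\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\title{\bf Bounded equilibrium reinsurance and investment strategies under Heston's SV model with exponential utility and bounded random risk aversion: uniqueness and a sharp existence threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study the problem of Kang, Gou and Huang in which an insurer averages exponential certainty equivalents over a random risk aversion, buys proportional reinsurance, and invests under Heston's stochastic volatility (SV) model. Our strategies are bounded adapted processes. They may depend on the whole history of the market, but they do not react to the insurer's wealth. For a risk aversion with bounded support, let $T^*$ be the lifespan of the associated Riccati system. We prove that there is exactly one equilibrium when the horizon is shorter than $T^*$, and none when it is longer. For every correlation in $[-1,1]$, we then find in closed form the largest $\zeta_c\in[1,\infty]$ such that $T^*=\infty$ whenever the maximal risk aversion is at most $\zeta_c$ times the mean. Every larger ratio is attained by a two-point distribution with $T^*<\infty$. In the calibration of Kang, Gou and Huang, $\zeta_c\approx29.08$, whereas their existence result requires a ratio of at most $2$.
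\end{abstract}

\section{Introduction}
An investor rarely knows her own risk aversion exactly. Desmettre and Steffensen \cite{DS} therefore modeled it as a random variable and maximized the average of the resulting certainty equivalents. This criterion is time-inconsistent, and one looks for an equilibrium among the investor's successive selves, as in Bj\"ork et al.\ \cite{BKM} or Hu et al.\ \cite{HJZ}. For power utility and deterministic market coefficients, Liang et al.\ \cite{LWX} reduced the problem to an integral equation. Cheng et al.\ \cite{CLWX} then described all deterministic equilibria in that setting, including cases of non-existence and of multiplicity. Liu et al.\ \cite{LWZ} recently treated a life-cycle model with two possible risk aversions.

Kang, Gou and Huang \cite{KGH} brought the criterion to reinsurance and investment under Heston's SV model \cite{Heston}. They proved a verification theorem and, for exponential utility, derived a candidate strategy from a coupled Riccati system. Their existence result \cite[Proposition 4.1]{KGH} confirms the candidate under three hypotheses: the risk aversion takes finitely many values, the system has a non-positive solution on the whole horizon, and this solution satisfies a further inequality. (We refer throughout to the arXiv version.) According to \cite[footnote 1]{CLWX}, He, Jiang and Xia \cite{HJX} later proved existence and uniqueness for an infinite-dimensional Riccati equation that characterizes equilibria in a Heston portfolio problem with bounded random risk aversion. We have not had access to the text of \cite{HJX} and cannot compare its objective and hypotheses with ours. In particular, we claim no novelty for the passage from finite to bounded distributions.

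Two questions go beyond unique solvability of a Riccati equation. First, that equation comes from an ansatz that makes the strategy deterministic. Can there be other equilibria, which respond to the volatility or to its history? Second, moments in Heston's model can explode in finite time \cite{AP}, and here one strategy is evaluated by several risk aversions at once. How dispersed may the risk aversion be before equilibria cease to exist?

We answer both questions for exponential utility, within the class of bounded adapted strategies that do not react to wealth. The contributions are as follows.
(i) For every distribution with bounded support, the candidate of \cite{KGH} is an equilibrium whenever the horizon $T$ is shorter than the lifespan $T^*$ of the Riccati system. No sign or size condition is needed.
(ii) It is then the only equilibrium in the class, and for $T>T^*$ the class contains none (Theorem \ref{thm:main}).
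(iii) For all market parameters we compute the best possible bound on the ratio of maximal to mean risk aversion that guarantees $T^*=\infty$ (Theorem \ref{thm:threshold}). Above the bound, the system explodes for some two-point distribution. This corrects the statement in \cite[Section 4.1]{KGH} that explosion is impossible.
(iv) If the risk aversion is unbounded with finite mean and the correlation is not $\pm1$, the only deterministic equilibrium holds no stock (Proposition \ref{prop:unbounded}).

The uniqueness proof uses three known devices: Lebesgue differentiation to obtain a first-order condition, as in \cite{HJZ}; an exponential test function for quadratic backward equations, as in Kobylanski \cite{Kob}; and a random exponential weight for unbounded coefficients, as in El Karoui and Huang \cite{EKH}. The threshold rests on convexity in the risk aversion and, for positive correlation, on a barrier that moves with the equilibrium position.

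Section 2 recalls the model. Section 3 formulates the problem and states the existence and uniqueness theorem. Section 4 gives the threshold and treats special cases. Section 5 contains numerical values and Section 6 concludes. The longer proofs are in the appendices.

\section{Model setting and assumptions}
The model is that of \cite{KGH}. Let $B=(W_0,W_1,W_\perp)$ be a standard three-dimensional Brownian motion on $[0,T]$, let $\{\mathcal F_t\}$ be its augmented filtration, and write $\E_t=\E[\,\cdot\,|\mathcal F_t]$. Fix $\rho\in[-1,1]$ and put $W_2=\rho W_1+\sqrt{1-\rho^2}\,W_\perp$.

\subsection{Surplus process}
The insurer retains a proportion $q(t)\ge0$ of the claims. In the diffusion approximation its surplus satisfies
\[
\mathrm dR(t)=a[\eta+\eta_2q(t)]\dd t+bq(t)\dd W_0(t).
\]
Here $a,b>0$, the reinsurer's safety loading is $\eta_2>0$, and $\eta\le0$ is the insurer's loading minus $\eta_2$.

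\subsection{Financial market}
There is a bank account with interest rate $r>0$ and a stock with
\[
\mathrm dS_1(t)=S_1(t)\big[(r+\xi V(t))\dd t+\sqrt{V(t)}\dd W_1(t)\big],\qquad
\mathrm dV(t)=\kappa(\theta-V(t))\dd t+\sigma\sqrt{V(t)}\dd W_2(t).
\]
The constants $\xi,\kappa,\theta,\sigma,V(0)$ are positive and $2\kappa\theta>\sigma^2$, so that $V>0$. We abbreviate
\[
k=\kappa/\sigma,\qquad \lambda=k+\rho\xi,\qquad \beta=1-\rho^2,\qquad \Delta=\sqrt{\lambda^2+\beta\xi^2}.
\]

\subsection{Wealth process}
A \emph{strategy} is a bounded progressively measurable process $u=(q,\pi)$ with $q\ge0$, where $\pi$ is the amount held in the stock. The wealth satisfies
\[
\mathrm dX^u=[rX^u+a\eta+a\eta_2q+\xi V\pi]\dd t+bq\dd W_0+\pi\sqrt V\dd W_1 .
\]
Put $\bar q(t)=e^{r(T-t)}q(t)$, $\bar\pi(t)=e^{r(T-t)}\pi(t)$ and
\[
\alpha^u=(b\bar q,\sqrt V\bar\pi,0),\qquad \vartheta=(a\eta_2/b,\xi\sqrt V,0),\qquad
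I^u_{t,s}=\int_t^s\alpha^u_l\cdot(\vartheta_l\dd l+\mathrm dB_l).
\]
If $X^u(t)=x$, then $X^u(T)=L(t,x)+I^u_{t,T}$, where $L(t,x)=e^{r(T-t)}x+a\eta(e^{r(T-t)}-1)/r$.

\section{Problem formulation and main theorem}
Let $\Gamma$ be the distribution of the risk aversion $\gamma$ on $(0,\infty)$. Except in Proposition \ref{prop:unbounded}, its support is bounded, and we write
\[
m=\int\gamma\dd\Gamma(\gamma),\qquad \bar\gamma=\max\operatorname{supp}\Gamma,\qquad \zeta=\bar\gamma/m\ge1 .
\]
The reward is the average certainty equivalent for the utilities $-e^{-\gamma x}/\gamma$:
\begin{equation}\label{eq:J}
J^u_t(x)=L(t,x)-\int\frac{Y^{u,\gamma}_t}{\gamma}\dd\Gamma(\gamma),\qquad
Y^{u,\gamma}_t=\ln\E_t\big[e^{-\gamma I^u_{t,T}}\big].
\end{equation}
Jensen's inequality gives $-Y^{u,\gamma}_t/\gamma\le\E_t[I^u_{t,T}]$, so $J^u_t(x)$ is well defined in $[-\infty,\infty)$. Differences of rewards do not depend on $x$, and we usually omit it.

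\begin{definition}\label{def:adm}
A strategy $u$ is admissible if $J^u_t>-\infty$ a.s.\ for every $t\in[0,T]$.
\end{definition}

\begin{definition}\label{def:eq}
Given $t\in[0,T)$, a constant $u'=(q',\pi')\in(0,\infty)\times\R$ and $h>0$, let $u_h$ equal $u'$ on $[t,t+h)$ and $u$ elsewhere. An admissible strategy $u$ is an equilibrium if, for all such $t,u'$ and every sequence $h_n\downarrow0$,
\[
\liminf_{n\to\infty}\frac{J^u_t-J^{u_{h_n}}_t}{h_n}\ge0\quad\text{a.s.}
\]
\end{definition}

\begin{remark}
Sequences are used for measurability, as in \cite{CLWX}. A bounded feedback equilibrium $u(t,V(t))$ in the sense of \cite[Definition 3.2]{KGH} is an equilibrium in our sense. We also allow arbitrary dependence on the history of $B$, with no continuity. Unbounded strategies, and closed-loop rules that react to the change in wealth caused by a deviation, are outside our uniqueness and non-existence statements.
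\end{remark}

We now rescale the Riccati system of \cite{KGH}. Let $\nu$ be the law of $\gamma/m$, which has mean $1$, and put
\[
Q(y,G)=\tfrac12(y^2-2\rho yG+G^2)\ge0,\qquad F(y,G)=Q(y,G)-\xi y-kG .
\]
The system is
\begin{equation}\label{eq:ric}
G_z'(\tau)=F(zw(\tau),G_z(\tau)),\quad G_z(0)=0\quad(0\le z\le\zeta),\qquad w(\tau)=\xi+\rho\int G_z(\tau)\dd\nu(z).
\end{equation}
Its right-hand side is Lipschitz on bounded subsets of $C([0,\zeta])$. Hence it has a unique maximal solution, on an interval $[0,\tau^*)$. We set
\[
T^*=\tau^*/\sigma\in(0,\infty].
\]
Completing the square gives
\begin{equation}\label{eq:square}
F(y,G)=\tfrac12(y-\xi-\rho G)^2+F_*(G),\qquad F_*(G)=\tfrac12\beta G^2-\lambda G-\tfrac12\xi^2 .
\end{equation}
Let $G_*$ solve $G_*'=F_*(G_*)$ with $G_*(0)=0$, and put $w_*=\xi+\rho G_*$. The function $G_*$ is decreasing. It exists on $[0,\infty)$, because $F_*$ either has a negative zero or is affine.

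\begin{lemma}\label{lem:ode}
On $[0,\tau^*)$ we have $G_*\le G_z\le(z/\zeta)G_\zeta$. The quotient $G_z/z$ is bounded on compact time intervals, uniformly in $z\in(0,\zeta]$. If $\tau^*<\infty$, then $G_\zeta(\tau)\to+\infty$ as $\tau\uparrow\tau^*$.
\end{lemma}
\begin{proof}
The lower bound follows from \eqref{eq:square} by comparison. Once $w$ is known, $G_z$ solves a scalar equation that is polynomial in the parameter $z$. So $G_z$ is smooth in $z$, and $G_0=0$. This bounds $G_z/z$. Differentiating twice in $z$ gives
\[
(\partial_z^2G_z)'=F_G(zw,G_z)\,\partial_z^2G_z+2Q(w,\partial_zG_z),\qquad \partial_z^2G_z(0)=0 .
\]
Thus $G_z$ is convex in $z$, which gives the upper bound. If $\tau^*<\infty$, the norm of the solution tends to infinity, and the two bounds force $G_\zeta\to+\infty$.
\end{proof}

For $T-t<T^*$, put $g^\gamma(t)=\sigma^{-1}G_{\gamma/m}(\sigma(T-t))$ and
\[
f^\gamma(t)=\kappa\theta\int_t^Tg^\gamma(s)\dd s+\frac{a^2\eta_2^2}{b^2}\Big(\frac{\gamma^2}{2m^2}-\frac\gamma m\Big)(T-t).
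\]
The candidate $\hat u=(\hat q,\hat\pi)$ of \cite{KGH} is
\begin{equation}\label{eq:cand}
\hat q(t)=\frac{a\eta_2}{b^2m}e^{-r(T-t)},\qquad
\hat\pi(t)=\frac{\xi+\rho\sigma\int g^\gamma(t)\dd\Gamma(\gamma)}{m}e^{-r(T-t)} .
\end{equation}

\begin{theorem}\label{thm:main}
Let $\Gamma$ have bounded support, and consider bounded equilibria in the sense of Definition \ref{def:eq}.
\begin{itemize}
\item[(i)] If $T<T^*$, then $\hat u$ is an equilibrium, also in the sense of \cite[Definition 3.2]{KGH}, and
\[
J^{\hat u}_t(x)=L(t,x)-\int\frac{g^\gamma(t)V(t)+f^\gamma(t)}{\gamma}\dd\Gamma(\gamma).
\]
\item[(ii)] If $T<T^*$, every equilibrium equals $\hat u$, $\mathrm dt\otimes\mathrm d\PP$-almost everywhere.
\item[(iii)] If $T>T^*$, there is no equilibrium. The same holds for $T=T^*$ if $\Gamma$ has an atom at $\bar\gamma$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix A.
\end{proof}

\begin{remark}
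For the known risk aversion $m$, the solution of \eqref{eq:ric} has $G_1=G_*$ and $w=w_*$. Lemma \ref{lem:ode} gives $\rho(w-w_*)\ge0$ in general. At a fixed mean, randomness of the risk aversion therefore never raises the stock position when $\rho<0$, and never lowers it when $\rho>0$.
\end{remark}

\section{Equilibrium strategies on arbitrary horizons}
By Theorem \ref{thm:main}, an equilibrium exists for every horizon exactly when $T^*=\infty$. Define
\begin{equation}\label{eq:zc}
\zeta_c=\begin{cases}
1+\dfrac{\Delta(\Delta+\lambda)}{(1-\rho)\,\xi\,(\Delta+k)},&-1\le\rho<0,\\[3mm]
1+\dfrac{\Delta}{\xi\sqrt{1-\rho^2}},&0\le\rho<1,\\[3mm]
\infty,&\rho=1.
\end{cases}
\end{equation}

\begin{theorem}\label{thm:threshold}
Let $\rho\in[-1,1]$ and $\xi,\kappa,\sigma>0$.
\begin{itemize}
\item[(i)] If $\Gamma$ has bounded support and $\bar\gamma/m\le\zeta_c$, then $T^*=\infty$.
\item[(ii)] For every $\zeta>\zeta_c$ there is a two-point distribution on $(0,\infty)$ with $\bar\gamma/m=\zeta$ and $T^*<\infty$.
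\end{itemize}
\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

The two finite formulas in \eqref{eq:zc} come from different worst cases. For $\rho<0$, almost all the mass lies near the mean and a vanishing mass lies at $\bar\gamma$. For $\rho>0$, the mass is split between $\bar\gamma$ and a nearly risk-neutral value.

When $-1<\rho\le0$, a large ratio causes explosion for every distribution. We use the polynomial
\begin{equation}\label{eq:P}
P_\zeta(G)=F(\zeta\xi+\rho G,G)=\tfrac12\beta G^2-\lambda G+\tfrac12\xi^2\zeta(\zeta-2),
\end{equation}
whose discriminant is $\Delta^2-\beta\xi^2(\zeta-1)^2$.

\begin{proposition}\label{prop:upper}
Let $-1<\rho\le0$, and let $\Gamma$ have bounded support with $\zeta>1+\Delta/(\xi\sqrt\beta)$. Then
\[
T^*\le\frac{2}{\sigma\varpi}\operatorname{arccot}\Big(-\frac\lambda\varpi\Big),\qquad \varpi=\sqrt{\beta\xi^2(\zeta-1)^2-\Delta^2},
\]
where $\operatorname{arccot}x=\int_x^\infty(1+s^2)^{-1}\dd s$. Equality holds if $\rho=0$.
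\end{proposition}
\begin{proof}
Lemma \ref{lem:ode} gives $\int G_z\dd\nu\le G_\zeta/\zeta$, so $\zeta w\ge\zeta\xi+\rho G_\zeta$. By \eqref{eq:square}, $G_\zeta'\ge P_\zeta(G_\zeta)$, with equality if $\rho=0$. Since $P_\zeta>0$, we get $\tau^*\le\int_0^\infty\mathrm dG/P_\zeta(G)$, again with equality if $\rho=0$. Evaluating the integral gives the claim.
\end{proof}

\subsection{Special case with finitely many risk aversions}
\begin{corollary}\label{cor:finite}
If $\Gamma$ has finite support, a bounded equilibrium in the sense of Definition \ref{def:eq} exists if and only if the finitely many equations \eqref{eq:ric} with $z\in\operatorname{supp}\nu$ have a solution on $[0,\sigma T]$. It is then unique and given by \eqref{eq:cand}.
\end{corollary}
\begin{proof}
These equations form a closed system that contains $G_\zeta$. By Lemma \ref{lem:ode} its lifespan is $\tau^*$. Since $\bar\gamma$ is an atom, Theorem \ref{thm:main} covers every $T$.
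\end{proof}

\begin{remark}\label{rem:compare}
Proposition 4.1 of \cite{KGH} assumes in addition that $g^{\gamma}\le0$ and $-8\gamma\xi\bar\pi+32\gamma^2\bar\pi^2\le\kappa^2/(2\sigma^2)$ for each value of $\gamma$, where $\bar\pi(t)=e^{r(T-t)}\hat\pi(t)$. Corollary \ref{cor:finite} removes both conditions and adds the converse and uniqueness. Since $G_\zeta'(0)=\frac12\xi^2\zeta(\zeta-2)$, the sign condition alone forces $\zeta\le2$.
\end{remark}

\subsection{The case of unbounded risk aversion}
The next result shows that bounded support is essential for \eqref{eq:cand}. A riskless equilibrium also occurs in \cite{CLWX}, when the mean risk aversion is infinite. Here unbounded support is enough.

\begin{proposition}\label{prop:unbounded}
Let $|\rho|<1$, and let $\Gamma$ have unbounded support and finite mean $m$. Then $(\hat q,0)$ is an equilibrium. Up to null sets, it is the only bounded deterministic one.
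\end{proposition}
\begin{proof}
See Appendix C.
\end{proof}

\section{Numerical illustrations}
Take $\xi=7/15$, $\kappa=5$ and $\sigma=0.25$, as in \cite{KGH}. Formula \eqref{eq:zc} gives the following rounded values.
\begin{center}
\begin{tabular}{c|ccccc}
$\rho$&$-1$&$-0.5$&$0$&$0.5$&$1$\\\hline
$\zeta_c$&$21.68$&$29.08$&$43.87$&$51.07$&$\infty$
\end{tabular}
\end{center}
The baseline in \cite{KGH} is $\rho=-0.5$, with two distributions on $\{0.5,4\}$. Their ratios are $\zeta=16/9$ and $\zeta=10/3$. By Remark \ref{rem:compare}, the second is not covered by \cite[Proposition 4.1]{KGH}. Theorems \ref{thm:main} and \ref{thm:threshold} give a unique bounded equilibrium on every horizon for both.

In the same market, let $\gamma=0.5$ with probability $0.995$ and $\gamma=100.5$ with probability $0.005$. Then $m=1$, $\zeta=100.5$ and $\varpi\approx35.02$. Proposition \ref{prop:upper} gives $T^*<0.48$, so there is no bounded equilibrium for a horizon of six months.

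\section{Conclusions}
For exponential utility and bounded random risk aversion, the Riccati system determines all bounded equilibria that do not react to wealth. There is one for horizons shorter than its lifespan and none for longer ones. The number $\zeta_c$ is the exact ratio of maximal to mean risk aversion up to which every distribution has an equilibrium on every horizon. We have not settled the single horizon $T=T^*$ when $\bar\gamma$ is not an atom. Nor do we know whether unbounded or wealth-dependent rules give further equilibria.

\section*{Appendices}
\appendix
\section{Proof of Theorem \ref{thm:main}}
Write $N=1+V$ and $\mathbf e=(0,\rho,\sqrt\beta)$, so that $W_2=\mathbf e\cdot B$. We begin with two standard facts, in the form needed below.

\begin{lemma}\label{lem:exp}
For $c,K>0$ there are $\varepsilon,C>0$ with the following property. If $0\le t\le s\le(t+\varepsilon)\wedge T$ and $\chi$ is progressively measurable with $|\chi|^2\le KN$, then
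\[
\E_t\exp\Big(c\sup_{[t,s]}N+c\sup_{l\in[t,s]}\Big|\int_t^l\chi\cdot\mathrm dB\Big|\Big)\le Ce^{CV(t)} .
\]
Moreover, the stochastic exponential $\mathcal E(\int\chi\cdot\mathrm dB)$ is a martingale on $[0,T]$.
\end{lemma}
\begin{proof}
By the maximal inequality, a positive continuous local supermartingale $A$ satisfies $\E_t[\sup_{l\ge t}A_l^{1/2}]\le2A_t^{1/2}$. Given $c_1>0$, let $\psi'=-\sigma^2\psi^2/2$ with $\psi(t)=4c_1$. Then $2c_1\le\psi\le4c_1$ on $[t,t+1/(2c_1\sigma^2)]$. By It\^o's formula, $A_l=\exp(\psi(l)V(l)-4c_1\kappa\theta(l-t))$ is a local supermartingale. Hence
\begin{equation}\label{eq:supV}
\E_t\exp\Big(c_1\sup_{[t,s]}V\Big)\le2\exp\big(2c_1V(t)+\kappa\theta/\sigma^2\big)\qquad\text{if }s-t\le1/(2c_1\sigma^2).
\end{equation}
For $S=\int_t^\cdot\chi\cdot\mathrm dB$ we have $e^{\pm cS}=\mathcal E(\pm4cS)^{1/4}e^{2c^2\langle S\rangle}$. Also $\langle S\rangle_s\le K\sup_{[t,s]}N$ if $\varepsilon\le1$. The Cauchy--Schwarz inequality, the maximal inequality and \eqref{eq:supV} now give the estimate. The martingale property follows from \eqref{eq:supV} and Novikov's criterion, applied conditionally on consecutive short intervals.
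\end{proof}

\begin{lemma}\label{lem:affine}
Let the strategy $u$ be deterministic on $[t,T]$, let $\gamma>0$, and suppose that
\begin{equation}\label{eq:scalar}
-g'=F(\gamma\bar\pi,\sigma g),\qquad g(T)=0
\end{equation}
has an absolutely continuous solution on $[t,T]$. Then $Y^{u,\gamma}_t=g(t)V(t)+f(t)$, where
\[
f(t)=\int_t^T\big(\kappa\theta g-\gamma a\eta_2\bar q+\tfrac12\gamma^2b^2\bar q^2\big)\dd s .
\]
\end{lemma}
\begin{proof}
By It\^o's formula, $A_s=\exp(-\gamma I^u_{t,s}+g(s)V(s)+f(s))$ satisfies $\mathrm dA=A(\sigma g\sqrt V\mathbf e-\gamma\alpha^u)\cdot\mathrm dB$. Lemma \ref{lem:exp} gives $\E_t[A_T]=A_t$.
\end{proof}

In particular, for $T-t<T^*$,
\[
\hat Y^\gamma_t:=Y^{\hat u,\gamma}_t=g^\gamma(t)V(t)+f^\gamma(t).
\]
We write $\hat\alpha=\alpha^{\hat u}$ and $\hat Z^\gamma=\sigma g^\gamma\sqrt V\mathbf e$. The next lemma is the main step.

\begin{lemma}\label{lem:unique}
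Let $u$ be an equilibrium, and let $t_2\in[0,T)$ satisfy $T-t_2<T^*$. Then $u=\hat u$ a.e.\ on $[t_2,T]\times\Omega$.
\end{lemma}
\begin{proof}
Write $\alpha=\alpha^u$ and $K_0=\|q\|_\infty+\|\pi\|_\infty+1$. We only use deviations $u'\in(0,K_0]\times[-K_0,K_0]$. There is a constant $K$ such that, on $[t_2,T]$ and for all such $u'$ and all $\gamma\le\bar\gamma$,
\[
|\vartheta|^2,\ |\alpha|^2,\ |\hat\alpha|^2,\ |\alpha^{u'}|^2,\ |\hat Z^\gamma|^2,\ |\hat Y^\gamma|\ \le\ KN .
\]
Let $t_2\le t_0<t_1\le T$ with $t_1-t_0\le\varepsilon$, and suppose that $u=\hat u$ a.e.\ on $[t_1,T]$. We show that $u=\hat u$ a.e.\ on $[t_0,t_1]$, for an $\varepsilon>0$ that depends only on $K$, $m$, $\bar\gamma$ and the market. Finitely many repetitions, starting from $t_1=T$, then prove the lemma.

It suffices to argue on each event $\{V(t_0)\le n\}$ of positive probability. We condition $\PP$ on this event, which does not affect $\E_t$ for $t\ge t_0$.

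\medskip\noindent
Step 1. Backward equations. With suprema taken over $s\in[t_0,t_1]$, put
\[
\Xi=\exp\Big(\bar\gamma\sup_s|I^u_{t_0,s}|+K\sup_sN_s\Big),\qquad \Xi^*=\sup_s\E_s[\Xi]\ge\Xi .
\]
By Lemma \ref{lem:exp} and Doob's inequality, we can choose $\varepsilon$ so that $\Xi^*$ and each variable $\exp(\bar\gamma\sup_s|I^{u'}_{t_0,s}|)$ lie in $L^{16}$. The process
\[
M^\gamma_s=\exp(-\gamma I^u_{t_0,s}+Y^{u,\gamma}_s)=\E_s\exp(-\gamma I^u_{t_0,t_1}+\hat Y^\gamma_{t_1})
\]
is a martingale, which we take continuous. By Jensen's inequality, $1/\Xi^*\le M^\gamma\le\Xi^*$. Write $\mathrm dM^\gamma=\Sigma^\gamma\cdot\mathrm dB$. The map $\gamma\mapsto M^\gamma_{t_1}$ is bounded and continuous in $L^2$. So we may take $M$ and $\Sigma$ jointly measurable, with $\Sigma\in L^2(\Gamma\otimes\mathrm ds\otimes\PP)$. Set $Z^\gamma=\Sigma^\gamma/M^\gamma+\gamma\alpha$. Then
\begin{equation}\label{eq:bsde}
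\mathrm dY^{u,\gamma}=\big(\gamma\alpha\cdot\vartheta-\tfrac12|Z^\gamma-\gamma\alpha|^2\big)\dd s+Z^\gamma\cdot\mathrm dB .
\end{equation}
The triple $(\hat Y^\gamma,\hat Z^\gamma,\hat\alpha)$ satisfies the same equation.

\medskip\noindent
Step 2. The first-order condition. Fix $u'$ and put $d=\alpha^{u'}-\alpha$. For $t_0\le t<t+h\le t_1$ let
\[
D_h=A_h+S_h,\qquad A_h=\int_t^{t+h}d\cdot\vartheta\dd s,\qquad S_h=\int_t^{t+h}d\cdot\mathrm dB .
\]
Since $I^{u_h}_{t,T}=I^u_{t,T}+D_h$ and $-\ln x\ge1-x$, we have
\begin{equation}\label{eq:var}
J^{u_h}_t-J^u_t=-\int\frac1\gamma\ln\E_t\Big[\frac{M^\gamma_{t+h}}{M^\gamma_t}e^{-\gamma D_h}\Big]\dd\Gamma
\ge\int\frac1{M^\gamma_t}\E_t\Big[M^\gamma_{t+h}\frac{1-e^{-\gamma D_h}}\gamma\Big]\dd\Gamma .
\end{equation}
The process $V$ has bounded moments of every order. Hence $\|A_h\|_p=O(h)$ and $\|S_h\|_p=O(h^{1/2})$ for all $p<\infty$. By the choice of $\varepsilon$, $e^{\bar\gamma|D_h|}$ is bounded in $L^4$. Taylor's formula therefore gives
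\[
\frac{1-e^{-\gamma D_h}}\gamma=S_h+A_h-\frac\gamma2S_h^2+O(h^{3/2})\quad\text{in }L^2,\text{ uniformly in }\gamma .
\]
We have $\E_t[M^\gamma_{t+h}S_h]=\E_t\int_t^{t+h}\Sigma^\gamma\cdot d\dd s$, and $M_{t+h}\to M_t$ in $L^2(\Gamma\otimes\PP)$. Thus, in $L^1(\Gamma\otimes\PP)$,
\[
\E_t\Big[M^\gamma_{t+h}\frac{1-e^{-\gamma D_h}}\gamma\Big]
=\E_t\int_t^{t+h}\Sigma^\gamma\cdot d\dd s+M^\gamma_t\,\E_t\int_t^{t+h}\Big(d\cdot\vartheta-\frac\gamma2|d|^2\Big)\dd s+o(h).
\]
Apply Lebesgue's differentiation theorem for Bochner integrals to the first integrand in $L^1(\Gamma\otimes\PP)$ and to the second in $L^2(\Gamma\otimes\PP)$. Recall that $1/M^\gamma_t\le\Xi^*$. For a.e.\ $t$, the right side of \eqref{eq:var} divided by $h$ then converges in probability to
\begin{equation}\label{eq:limit}
d_t\cdot\Big(\vartheta_t+\int Z^\gamma_t\dd\Gamma-m\alpha_t\Big)-\frac m2|d_t|^2 .
\end{equation}
The convergence is almost sure along some sequence $h_n\downarrow0$. By Definition \ref{def:eq}, \eqref{eq:limit} is non-positive a.e.

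Outside one null set this holds for all rational $u'$, and by continuity for all $u'\in[0,K_0]\times[-K_0,K_0]$. Since $V>0$, the vectors $\alpha_t+d_t$ then fill a neighborhood of $\alpha_t$ in the convex cone $\mathcal C=[0,\infty)\times\R\times\{0\}$. Letting $d_t\to0$ along segments in $\mathcal C$ gives the variational inequality that characterizes the projection onto $\mathcal C$:
\[
m\alpha=\operatorname{Proj}_{\mathcal C}\Big(\vartheta+\int Z^\gamma\dd\Gamma\Big).
\]
By \eqref{eq:cand}, $(\hat\alpha,\hat Z)$ satisfies the same identity. Put $\delta=\alpha-\hat\alpha$ and $\Lambda^\gamma=Z^\gamma-\hat Z^\gamma$. Projections are $1$-Lipschitz, so
\begin{equation}\label{eq:foc}
m^2|\delta|^2\le\int|\Lambda^\gamma|^2\dd\Gamma\quad\text{a.e.}
\end{equation}

\medskip\noindent
Step 3. An estimate in the opposite direction. Fix $\gamma$ and put $U=Y^{u,\gamma}-\hat Y^\gamma$. Then $U_{t_1}=0$ and $|U|\le2\ln\Xi^*$. By \eqref{eq:bsde},
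\[
\mathrm dU=\big(-\tfrac12|\Lambda^\gamma|^2+\mathcal R\big)\dd s+\Lambda^\gamma\cdot\mathrm dB,
\]
where
\[
\mathcal R=\gamma\delta\cdot(\vartheta+\Lambda^\gamma)-\tfrac12\gamma^2|\delta|^2-(\hat Z^\gamma-\gamma\hat\alpha)\cdot(\Lambda^\gamma-\gamma\delta).
\]
Since $|\delta|\le2\sqrt{KN}$, we have $|\mathcal R|\le C_1\sqrt N(|\Lambda^\gamma|+|\delta|)$. The constants in this step depend only on $K$, $m$ and $\bar\gamma$.

Let $\phi(x)=e^{2x}-1-2x$. Then $0\le\phi(x)\le e^{2|x|}$ and $\frac12(\phi''-\phi')=e^{2x}+1$. Inspection at $0$ and $\pm\infty$ shows that, for an absolute constant $C$,
\[
\phi'^2\le C(e^{2x}+1)\phi\ \text{ on }\R,\qquad \phi'^2\le C\phi\ \text{ on }(-\infty,1],\qquad |\phi'|\le C\phi\ \text{ on }[1,\infty).
\]
The first bound and Young's inequality give
\[
C_1|\phi'(U)|\sqrt N|\Lambda^\gamma|\le\tfrac12(e^{2U}+1)|\Lambda^\gamma|^2+C_2N\phi(U).
\]
Next, use the second bound and Young's inequality when $U\le1$, and the third bound and $|\delta|\le2\sqrt{KN}$ when $U>1$. This gives
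\[
C_1|\phi'(U)|\sqrt N|\delta|\le\tfrac14m^2|\delta|^2+C_3N\phi(U).
\]
With $C_0=C_2+C_3$, the drift of $\phi(U)$ is therefore at least
\[
\tfrac12|\Lambda^\gamma|^2-\tfrac14m^2|\delta|^2-C_0N\phi(U).
\]
Put $\mathcal W_s=\exp(C_0\int_{t_0}^sN\dd l)$ and require also that $C_0\varepsilon\le K$. Then $\mathcal W\le\Xi$. Hence $\mathcal W\phi(U)\le(\Xi^*)^5\in L^1$ and $\E\int_{t_0}^{t_1}\mathcal W|\delta|^2\dd s<\infty$. Apply It\^o's formula to $\mathcal W\phi(U)$, localize, and pass to the limit using $U_{t_1}=0$. We obtain
\[
\frac12\E\int_{t_0}^{t_1}\mathcal W|\Lambda^\gamma|^2\dd s\le\frac{m^2}4\E\int_{t_0}^{t_1}\mathcal W|\delta|^2\dd s .
\]
The weight $\mathcal W$ does not depend on $\gamma$. After integration in $\gamma$, \eqref{eq:foc} shows that the left side is at least twice the right side. So $\delta=0$, and $u=\hat u$ a.e.\ on $[t_0,t_1]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
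(i) The strategy $\hat u$ is deterministic and continuous, with $\hat q>0$. By Lemma \ref{lem:ode}, $g^\gamma/\gamma$ and $f^\gamma/\gamma$ are uniformly bounded. Lemma \ref{lem:affine} then gives the value formula and admissibility.

Fix $t$ and $u'=(q',\pi')$, and let $g_h^\gamma,f_h^\gamma$ be the functions of Lemma \ref{lem:affine} for the perturbation $\hat u_h$. They equal $g^\gamma,f^\gamma$ on $[t+h,T]$. For $p=g/\gamma$, equation \eqref{eq:scalar} reads
\[
-p'=-\xi\bar\pi-\kappa p+\gamma Q(\bar\pi,\sigma p).
\]
Its coefficients and its value at $t+h$ are bounded uniformly in $\gamma\le\bar\gamma$. So for small $h$ every $g^\gamma_h$ exists on $[t,T]$. With $c=e^{r(T-t)}$, and with $\hat q,\hat\pi,g^\gamma$ evaluated at $t$, we have uniformly in $\gamma$
\begin{align*}
\frac{g^\gamma_h(t)-g^\gamma(t)}{\gamma}&=h\Big[\frac\gamma2c^2(\pi'^2-\hat\pi^2)-c(\xi+\rho\sigma g^\gamma)(\pi'-\hat\pi)\Big]+O(h^2),\\
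\frac{f^\gamma_h(t)-f^\gamma(t)}{\gamma}&=h\Big[\frac\gamma2b^2c^2(q'^2-\hat q^2)-ca\eta_2(q'-\hat q)\Big]+O(h^2).
\end{align*}
Integrate in $\gamma$ and use \eqref{eq:cand}. For every value $V(t)=v$,
\[
\lim_{h\downarrow0}\frac{J^{\hat u}_t-J^{\hat u_h}_t}h=\frac{mc^2}2\big[b^2(q'-\hat q)^2+v(\pi'-\hat\pi)^2\big]\ge0 .
\]
As $\hat u$ is deterministic, this is also the condition in \cite[Definition 3.2]{KGH}.

(ii) Take $t_2=0$ in Lemma \ref{lem:unique}.

(iii) Suppose that $u$ is an equilibrium, and put $t^*=T-T^*\ge0$. By Lemma \ref{lem:unique}, $Y^{u,\gamma}_s=g^\gamma(s)V(s)+f^\gamma(s)$ for $s>t^*$. By Lemma \ref{lem:ode}, $g^{\bar\gamma}(s)\to\infty$ as $s\downarrow t^*$.

Let $t^*>0$. By Lemma \ref{lem:exp}, we can fix $t\in[0,t^*)$ such that $\E_t\exp(\bar\gamma|I^u_{t,s}|)<\infty$ for all $s>t^*$ close to $t^*$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
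\big(\E_te^{g^\gamma(s)V(s)/2}\big)^2\le e^{Y^{u,\gamma}_t-f^\gamma(s)}\,\E_te^{\gamma I^u_{t,s}} .
\end{equation}
Given $\mathcal F_t$, the variable $V(s)$ is $\sigma^2(1-e^{-\kappa(s-t)})/(4\kappa)$ times a noncentral chi-square variable \cite{CIR}. Hence the left side of \eqref{eq:CS} is infinite whenever
\[
g^\gamma(s)>\frac{4\kappa}{\sigma^2(1-e^{-\kappa(t^*-t)})}.
\]
Choose $s$ close to $t^*$ so that this holds for $\bar\gamma$. By continuity it holds for all $\gamma$ near $\bar\gamma$, and these form a set of positive $\Gamma$-measure. So $J^u_t=-\infty$, contrary to admissibility.

Finally, let $t^*=0$ and let $\bar\gamma$ be an atom. Jensen's inequality gives
\begin{equation}\label{eq:jensen}
Y^{u,\gamma}_0\ge-\gamma\E[I^u_{0,s}]+g^\gamma(s)\E[V(s)]+f^\gamma(s).
\end{equation}
The function $g^{\bar\gamma}$ is bounded below, and hence so is $f^{\bar\gamma}$. Letting $s\downarrow0$ gives $Y^{u,\bar\gamma}_0=\infty$. So $J^u_0=-\infty$, again a contradiction.
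\end{proof}

\section{Proof of Theorem \ref{thm:threshold}}
\begin{proof}
By Lemma \ref{lem:ode}, part (i) follows once $G_\zeta$ is bounded above on $[0,\tau^*)$.

\medskip\noindent
Step 1. Part (i) for $0\le\rho\le1$. We first note that $w\ge w_*>0$. Indeed, for $\rho>0$ we have $F_*(-\xi/\rho)=k\xi/\rho+\xi^2/(2\rho^2)>0$, so $G_*$ never reaches $-\xi/\rho$.

Here $\lambda>0$ and $\zeta_c>2$. Choose a finite $\zeta_1\in(2,\zeta_c]$ with $\zeta_1\ge\zeta$. By \eqref{eq:zc} and \eqref{eq:P}, $P_{\zeta_1}$ has a zero $H>0$. Put
\[
\bar w=\xi+\frac{\rho H}{\zeta_1},\qquad c=k+\frac{\xi\zeta_1\bar w}H,\qquad \omega(\tau)=\frac{w(\tau)}{\bar w}>0 .
\]
Then $F(\zeta_1\bar w,H)=0=F(0,0)$. Since $F$ is convex, $F(z\bar w,zH/\zeta_1)\le0$ for $z\in[0,\zeta]$. We may therefore define
\[
H_z=\min\{G\ge0:F(z\bar w,G)\le0\}\le zH/\zeta_1 .
\]
By the choice of $c$,
\begin{equation}\label{eq:c}
\xi z\bar w+kG\ge cG\qquad\text{for }0\le G\le H_z .
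\end{equation}
We claim that
\begin{equation}\label{eq:Q}
Q(zw,G)\ge c\,\omega G\qquad\text{whenever }G\le\omega H_z .
\end{equation}
This is clear for $G\le0$. If $0<G/\omega\le H_z$, the minimality of $H_z$ gives $F(z\bar w,G/\omega)\ge0$. Then \eqref{eq:c} yields
\[
Q(zw,G)=\omega^2Q(z\bar w,G/\omega)\ge\omega^2(\xi z\bar w+kG/\omega)\ge c\,\omega G .
\]

We now show that $G_z$ stays below the moving barrier $\omega H_z$. Let
\[
E(\tau)=\sup_{0\le z\le\zeta}\big(G_z(\tau)-\omega(\tau)H_z\big)^+ .
\]
This function is continuous and $E(0)=0$. Fix a compact interval $[0,\tau_1]\subset[0,\tau^*)$. Below, $C$ denotes constants that may depend on this interval but not on $z$ or $\tau$.

Integrating $G_z\le\omega zH/\zeta_1+E$ gives $\omega\bar w\le\xi+\omega(\bar w-\xi)+E$, that is,
\begin{equation}\label{eq:om1}
\xi(1-\omega)\ge-E .
\end{equation}
Applying \eqref{eq:Q} to $\min(G_z,\omega H_z)$ gives $Q(zw,G_z)\ge c\,\omega G_z-CE$. Since $\rho\int G_z\dd\nu=w-\xi$, it follows that
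\[
w'=\rho\int F(zw,G_z)\dd\nu\ge(c\,\omega-k)(w-\xi)-\rho\xi w-CE .
\]
The definitions give $(c-k-\rho\xi)\bar w=\xi(c-k)$, and so
\[
(c\,\omega-k)(w-\xi)-\rho\xi w=-cw(1-\omega)+k\xi(1-\omega).
\]
Together with \eqref{eq:om1}, this gives
\begin{equation}\label{eq:om2}
\omega'\ge-c\,\omega(1-\omega)-CE .
\end{equation}
On the barrier, \eqref{eq:c}, \eqref{eq:om1} and \eqref{eq:om2} give
\begin{align*}
F(zw,\omega H_z)&=\omega^2F(z\bar w,H_z)-\omega(1-\omega)(\xi z\bar w+kH_z)\\
&\le-c\,\omega(1-\omega)H_z+CE\le\omega'H_z+CE .
\end{align*}
Since $F$ is locally Lipschitz, $(G_z-\omega H_z)'\le CE$ wherever $G_z>\omega H_z$. Hence $E(\tau)\le C\int_0^\tau E$, and $E=0$ by Gronwall's inequality. Now \eqref{eq:om1} gives $\omega\le1$, so $G_\zeta\le H$ on $[0,\tau^*)$.

\medskip\noindent
Step 2. Part (i) for $-1\le\rho<0$. If $\rho=-1$ and $\lambda\le0$, then $\zeta_c=1$. In that case $\nu$ is a point mass and $G_1=G_*\le0$. Otherwise $\Delta+\lambda>0$, and we put
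\[
g_\infty=\frac{\xi^2}{\Delta+\lambda},\qquad w_\infty=\xi-\rho g_\infty=\frac{\xi(\Delta+k)}{\Delta+\lambda},\qquad \ell=\frac\Delta{1-\rho}.
\]
Then $\zeta_c=1+\ell/w_\infty$, $F_*(-g_\infty)=0$ and $F_*'(-g_\infty)=-\Delta$. Moreover $G_*\downarrow-g_\infty$ and $w_*\uparrow w_\infty$. The two identities for $F_*$ read $w_\infty^2=g_\infty^2+2kg_\infty$ and $\Delta=g_\infty+k+\rho w_\infty$. They imply
\begin{equation}\label{eq:order}
g_\infty<w_\infty<g_\infty+k,\qquad \Delta>(1+\rho)w_\infty .
\end{equation}
By \eqref{eq:square}, the Taylor expansion of $F$ at $(w_\infty,-g_\infty)$ is
\begin{equation}\label{eq:taylor}
F(w_\infty+x,-g_\infty+D)=Q(x,D)-\Delta D .
\end{equation}
Taking $x=D=\ell$, we find that
\begin{equation}\label{eq:point}
F=0,\qquad F_y=\Delta,\qquad F_G=0\qquad\text{at }(\zeta_cw_\infty,\ell-g_\infty).
\end{equation}

Lemma \ref{lem:ode} gives
\[
\xi+\rho G_\zeta\le\zeta\xi+\rho G_\zeta\le\zeta w\le\zeta_cw_* .
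\]
The function $F(\cdot,G)$ increases on $[\xi+\rho G,\infty)$, so $G_\zeta'\le F(\zeta_cw_*,G_\zeta)$. By comparison, it suffices to find a bounded function $\tilde G$ with $\tilde G(0)\ge0$ and $\tilde G'\ge F(\zeta_cw_*,\tilde G)$.

If $\ell\ge g_\infty$, take the constant $\tilde G=\ell-g_\infty$. Then $\xi+\rho\tilde G\le\zeta_cw_*\le\zeta_cw_\infty$, so $F(\zeta_cw_*,\tilde G)\le0$ by \eqref{eq:point}.

If $\ell<g_\infty$, take $\tilde G=\mu G_*$ with $\mu=1-\ell/g_\infty$. We need the polynomial
\[
\Psi(x)=F(\zeta_c(\xi+\rho x),\mu x)-\mu F_*(x)
\]
to be non-positive on $[-g_\infty,0]$. It has degree at most two, and $\Psi(-g_\infty)=0$ by \eqref{eq:point}. So $\Psi(x)/(x+g_\infty)$ is affine, and it is enough to check its sign at the two endpoints. By \eqref{eq:order} and \eqref{eq:point},
\begin{align*}
\Psi(0)&=\frac{\xi^2}2\Big(\frac{\ell^2}{w_\infty^2}-\frac\ell{g_\infty}\Big)\le0,\\
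\Psi'(-g_\infty)&=\Delta(\rho\zeta_c+\mu)=\Delta\Big(1+\rho+\frac{\rho\ell}{w_\infty}-\frac\ell{g_\infty}\Big)\le\Delta\Big(1+\rho-\frac\Delta{w_\infty}\Big)\le0 .
\end{align*}
This proves (i).

\medskip\noindent
Step 3. Part (ii) for $|\rho|<1$. Let $G^\sharp=(\lambda+\Delta)/\beta$ be the positive zero of $F_*$. Since $G_\zeta'\ge F_*(G_\zeta)$ and $\beta>0$, we have $\tau^*<\infty$ as soon as $G_\zeta$ exceeds $G^\sharp$ at some time. For a two-point law, the equations at the two atoms form a planar system whose solution depends continuously on the atoms and their weights. It therefore suffices to give two-point laws $\nu_\epsilon$ on $(0,\infty)$, with mean $1$ and maximum $\zeta$, for which $G_\zeta$ exceeds $G^\sharp$ in the limiting planar system at $\epsilon=0$.

For $0\le\rho<1$, put mass $(1-\epsilon)/(\zeta-\epsilon)$ at $\zeta$ and the rest at $\epsilon$. At $\epsilon=0$ we have $G_0=0$ and $\zeta w=\zeta\xi+\rho G_\zeta$, so $G_\zeta'=P_\zeta(G_\zeta)$. Since $\zeta>\zeta_c$, the polynomial $P_\zeta$ has a positive minimum. Thus $G_\zeta$ is unbounded above.

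For $-1<\rho<0$, put mass $\epsilon$ at $\zeta$ and the rest at $(1-\epsilon\zeta)/(1-\epsilon)$. At $\epsilon=0$ we have $w=w_*$, so $G_\zeta'\ge\min_GF(\zeta w_*,G)$. Let $x=(\zeta-1)w_\infty>\ell$. By \eqref{eq:taylor}, this minimum tends to
\[
\tfrac12\big(x^2-(\Delta+\rho x)^2\big)=\tfrac12\big((1-\rho)x-\Delta\big)\big((1+\rho)x+\Delta\big)>0
\]
as $\tau\to\infty$. So $G_\zeta$ is again unbounded above on its interval of existence.

\medskip\noindent
Step 4. Part (ii) for $\rho=-1$. Use the last family of Step 3, and put
\[
e_z=zw-\xi+G_z,\qquad D=G_\zeta-\zeta\int G_z\dd\nu_\epsilon .
\]
Then $e_\zeta=(\zeta-1)\xi+D$ and $\int e_z\dd\nu_\epsilon=0$. Hence $\int e_z^2\dd\nu_\epsilon=\epsilon e_\zeta^2/(1-\epsilon)$. By \eqref{eq:square}, $G_z'=\frac12e_z^2-\lambda G_z-\frac12\xi^2$, and so
\[
D'=\frac{c_\epsilon}2\big((\zeta-1)\xi+D\big)^2-\lambda D+\frac12(\zeta-1)\xi^2,\qquad D(0)=0,\qquad c_\epsilon=1-\frac{\epsilon\zeta}{1-\epsilon}.
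\]
Take $\epsilon$ small, so that $c_\epsilon>0$. If $\lambda\le0$, the quadratic on the right is positive on $[0,\infty)$. If $\lambda>0$, its discriminant is $\lambda^2-c_\epsilon(\zeta-1)\xi(2\lambda+\xi)$. This is negative for small $\epsilon$, because here $\zeta_c=1+\lambda^2/(\xi(2\lambda+\xi))$. In both cases $D$ explodes in finite time.
\end{proof}

\section{Proof of Proposition \ref{prop:unbounded}}
\begin{proof}
Since $|\rho|<1$, there are $c,C>0$ with $F(y,G)\ge c(y^2+G^2)-C$. Let $u$ be deterministic with $\int_t^T\pi^2\dd s>0$, and choose $t_1>t$ with $\int_{t_1}^T\pi^2\dd s>0$. The solution $g$ of \eqref{eq:scalar} is at least $-CT$. If it exists on $[t_1,T]$, then
\[
g(t_1)\ge c\gamma^2\int_{t_1}^T\bar\pi^2\dd s-CT .
\]
Also $-g'\ge c\sigma^2g^2-C$. Hence, for all large $\gamma$, there is $s_\gamma>t$ such that $g(s)\to\infty$ as $s\downarrow s_\gamma$. Lemma \ref{lem:affine} and Jensen's inequality, used as in \eqref{eq:jensen} but from time $t$, give $Y^{u,\gamma}_t=\infty$. The support of $\Gamma$ is unbounded, so $J^u_t=-\infty$.

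Thus every admissible deterministic strategy has $\pi=0$ a.e., and every deviation from it with $\pi'\ne0$ has reward $-\infty$. For $\pi=0$ and deterministic $q$, Lemma \ref{lem:affine} gives
\[
J^u_t(x)=L(t,x)+\int_t^T\big(a\eta_2\bar q-\tfrac12mb^2\bar q^2\big)\dd s .
\]
The integrand is maximal exactly at $q=\hat q$, so $(\hat q,0)$ is an equilibrium. Conversely, apply Definition \ref{def:eq} with $u'=(\hat q(t),0)$ at the Lebesgue points of the integrand. This shows that every deterministic equilibrium has $q=\hat q$ a.e.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AP} L.B.G. Andersen, V.V. Piterbarg, Moment explosions in stochastic volatility models, Finance Stoch. 11 (2007) 29--50.
\bibitem{BKM} T. Bj\"ork, M. Khapko, A. Murgoci, On time-inconsistent stochastic control in continuous time, Finance Stoch. 21 (2017) 331--360.
\bibitem{CLWX} W. Cheng, Z. Liang, S. Wang, J. Xia, Equilibrium investment with random risk aversion: (non-)uniqueness, optimality, and comparative statics, arXiv:2512.00830.
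\bibitem{CIR} J.C. Cox, J.E. Ingersoll, S.A. Ross, A theory of the term structure of interest rates, Econometrica 53 (1985) 385--407.
\bibitem{DS} S. Desmettre, M. Steffensen, Equilibrium investment with random risk aversion, Math. Finance 33 (2023) 946--975.
\bibitem{EKH} N. El Karoui, S.-J. Huang, A general result of existence and uniqueness of backward stochastic differential equations, in: Backward Stochastic Differential Equations, Pitman Res. Notes Math. Ser. 364, Longman, 1997, 27--36.
\bibitem{HJX} He, Jiang and Xia (2025), as cited and summarized in \cite[footnote 1]{CLWX}.
\bibitem{Heston} S.L. Heston, A closed-form solution for options with stochastic volatility with applications to bond and currency options, Rev. Financ. Stud. 6 (1993) 327--343.
\bibitem{HJZ} Y. Hu, H. Jin, X.Y. Zhou, Time-inconsistent stochastic linear-quadratic control: characterization and uniqueness of equilibrium, SIAM J. Control Optim. 55 (2017) 1261--1279.
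\bibitem{KGH} J.-H. Kang, Z. Gou, N.-J. Huang, Equilibrium reinsurance and investment strategies for insurers with random risk aversion under Heston's SV model, arXiv:2412.19050.
\bibitem{Kob} M. Kobylanski, Backward stochastic differential equations and partial differential equations with quadratic growth, Ann. Probab. 28 (2000) 558--602.
\bibitem{LWX} Z. Liang, S. Wang, J. Xia, An integral equation in portfolio selection with time-inconsistent preferences, arXiv:2412.02446.
\bibitem{LWZ} Q. Liu, N. Wang, Q. Zhou, Equilibrium life-cycle strategies under random risk aversion and habit formation, arXiv:2612.19595.
\end{thebibliography}
\end{document}
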